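# Error bounds for differentiable convex inclusions in Banach spaces: a short proof by line search

Claude

*Autonomous unpublished manuscript*

**Abstract** Burke and Deng characterized local and global error bounds for differentiable convex inclusions by two conditions on normal cones. We give a short, self-contained proof of their theorem when the solution set is complete, as it is for every Gateaux differentiable convex inclusion on a Banach space. The proof consists of the Hahn–Banach extension theorem and a line search with steps $1/k$. It uses no variational principle and no subdifferential calculus, and it preserves the modulus of the error bound. The global characterization with prescribed modulus was originally stated for all normed spaces. We show that it fails on every incomplete one.

**Keywords** Convex inclusion · Error bounds · Constraint qualification · Weak sharp minima · Line search

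**Mathematics Subject Classification** 90C25 · 90C31 · 49J52

## 1 Introduction

This paper concerns the dual description of error bounds for convex constraint systems. Let $X$ and $Y$ be real normed linear spaces and let $C\subset Y$ be non-empty, closed, and convex. Its recession cone $C^\infty=\{d\mid C+d\subset C\}$ is a closed convex cone. A *convex inclusion* is a constraint

$$h(x)\in C \tag{1}$$

in which $h\colon X\to Y$ satisfies

$$h((1-\lambda)z+\lambda x)-(1-\lambda)h(z)-\lambda h(x)\in C^\infty\qquad\forall\,x,z\in X,\ \lambda\in[0,1]. \tag{2}$$

Finite systems of convex inequalities and affine equations are the basic example. Throughout, we write

$$\Sigma=\{x\mid h(x)\in C\},\qquad f(x)=\operatorname{dist}(h(x)\mid C),$$

and we suppose that $\Sigma\ne\emptyset$. An *error bound with modulus* $\alpha>0$ is an inequality

$$\alpha\operatorname{dist}(x\mid\Sigma)\le f(x). \tag{3}$$

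It is *global* if it holds on $X$, and *local at* $\bar x\in\Sigma$ if it holds on a neighborhood of $\bar x$.

The main theorem of Burke and Deng [5, Theorem 2] characterizes both kinds of error bound by the Abadie constraint qualification together with a bound on multipliers. They apply it to recover Hoffman's bound and to treat polyhedral $C$, and it has since been applied to smooth cones [9]. Their proof computes the subdifferential of $f$ and then calls on separate global, local, and bounded results from the theory of weak sharp minima [4].

The shortest earlier route that we know is that of Zheng and Ng [15,16], who treat convex inequalities and convex multifunctions on Banach spaces. It rests on an approximate projection theorem of Bishop–Phelps type [2,13], which is usually derived from Ekeland's principle [7] and a subdifferential sum rule. A chain rule then expresses the outcome in terms of $h'$ and $C$. The primal approach in [14] also starts from an approximate projection theorem.

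Here the variational principle, the sum rule, and the approximate projection theorem are all replaced by Lemma 1, whose proof is two triangle inequalities and the choice of a least integer. The chain rule is replaced by one Hahn–Banach extension. The same argument gives the local and the global statements, with no special treatment of Hilbert spaces.

The statement of Lemma 1 is essentially known (compare [14, Lemma 2.1]), and the contribution lies in its proof. That proof also has ancestors. Its geometry is that of Bishop and Phelps [2] and of the drop theorem of Daneš [6], and its step size rule is in the spirit of Armijo [1]. The idea of taking long steps and then using an open condition at the limit point underlies the "long orbit or empty value" principle of Ivanov and Zlateva [10,11]. None of these results is used below.

One qualification is necessary. Part 1 of [5, Theorem 2] is stated for an arbitrary normed space $X$, and in that generality it is false. We prove it for every Banach space $X$ and refute it for every other normed space. The space $Y$ need not be complete.

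Section 2 contains two lemmas on distances to convex sets. The characterization is proved in Sect. 3, and the counterexamples are given in Sect. 3.1.

Our notation largely follows [5]. The closed unit balls of a normed space and of its dual are $\mathbb B$ and $\mathbb B^\circ$, and $\operatorname{dist}(x\mid S)=\inf_{w\in S}\|x-w\|$. The polar $K^\circ$ of a cone $K$ is the set of continuous linear functionals that are non-positive on $K$. For a convex set $S$ and $z\in S$, the cone of feasible directions and the normal cone are

$$K_S(z)=\bigcup_{t>0}t(S-z)=\bigcup_{k=1}^\infty k(S-z),\qquad N_S(z)=K_S(z)^\circ .$$

The two unions agree because the convex sets $t(S-z)$ increase with $t$. The mapping $h$ is *Gateaux differentiable* at $z$ if there is a bounded linear operator $h'(z)$ such that $(h(z+td)-h(z))/t\to h'(z)d$ as $t\searrow0$, for each $d\in X$.

We use the Hahn–Banach theorem in the following form. If $p$ is a real-valued sublinear function on a real vector space, then any linear functional on a subspace that is dominated there by $p$ has a linear extension to the whole space that is dominated by $p$.

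## 2 Distances to convex sets

The first lemma bounds the distance to a convex set by distances to its cones of feasible directions.

**Lemma 1** *Let $S\subset X$ be convex and complete, and let $x\in X$, $z_0\in S$, and $r>0$. Suppose that*

$$\operatorname{dist}(x-z\mid K_S(z))<r\qquad\text{for all } z\in S\text{ with }\|x-z\|\le\|x-z_0\|.$$

*Then $\operatorname{dist}(x\mid S)\le r$.*

*Proof* Translate so that $x=0$, and suppose that $\delta=\operatorname{dist}(0\mid S)>r$. Put $S_0=\{z\in S\mid \|z\|\le\|z_0\|\}$. By hypothesis, for each $z\in S_0$ there are $w\in S$ and an integer $k\ge1$ with

$$\|z+k(w-z)\|<r. \tag{4}$$

The triangle inequality gives $k\|w\|\le(k-1)\|z\|+r$ and $k\|w-z\|\le\|z\|+r$. Since $\delta\le\|z\|\le\|z_0\|$, it follows that

$$\|w\|\le\|z\|-\frac{\delta-r}{k},\qquad \|w-z\|\le\frac{\|z_0\|+r}{k}. \tag{5}$$

In particular, $w\in S_0$. Starting from $z_0$, let $(z_{n+1},k_n)$ be a pair $(w,k)$ that satisfies (4) for $z=z_n$, with $k$ as small as possible.

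The first inequality in (5) gives $\sum_n 1/k_n<\infty$. The second then shows that $(z_n)$ is a Cauchy sequence, so it converges to some $z\in S_0$. Take a pair $(w,k)$ that satisfies (4) for this $z$. As (4) is strict, the same pair works for $z_n$ when $n$ is large. Hence $k_n\le k$ for all large $n$, which contradicts $\sum_n1/k_n<\infty$. □

The second lemma is the Hahn–Banach theorem applied to the distance from a cone.

**Lemma 2** *Let $K$ be a convex cone containing $0$ in a normed space $Z$.*

1. *Let $E$ be a real vector space, and let $A\colon E\to Z$ and $\ell\colon E\to\mathbb R$ be linear. If $\ell(d)\le\operatorname{dist}(Ad\mid K)$ for all $d\in E$, then $\ell=z^*\circ A$ for some $z^*\in\mathbb B^\circ\cap K^\circ$.*
2. *For each $u\in Z$ there is a $z^*\in\mathbb B^\circ\cap K^\circ$ with $\langle z^*,u\rangle=\operatorname{dist}(u\mid K)$.*

*Proof* 1. The function $p=\operatorname{dist}(\cdot\mid K)$ is sublinear. If $Ad=0$, then $\ell(\pm d)\le0$, so $\ell(d)=0$. Thus $Ad\mapsto\ell(d)$ is a well-defined linear functional on the range of $A$, and it is dominated by $p$. Extend it to a linear functional $z^*\le p$ on $Z$. Since $p\le\|\cdot\|$ and $p$ vanishes on $K$, we have $z^*\in\mathbb B^\circ\cap K^\circ$.

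2. Apply Part 1 with $E=\mathbb R$, $At=tu$, and $\ell(t)=t\operatorname{dist}(u\mid K)$. □

## 3 Error bounds and the normal cone inclusion

We begin with some standard consequences of (2) (compare [5, Lemmas 2 and 3]).

**Lemma 3** *Let $h$ and $C$ be as in (1) and (2).*

1. *The function $f$ and the set $\Sigma$ are convex.*
2. *If $h$ is Gateaux differentiable at $z\in X$, then*

$$h(z)+h'(z)(x-z)-h(x)\in C^\infty\qquad\forall\,x\in X. \tag{6}$$

3. *If, in addition, $z\in\Sigma$ and $y^*\in N_C(h(z))$, then*

$$\langle h'(z)^*y^*,x-z\rangle\le\|y^*\|\,f(x)\qquad\forall\,x\in X. \tag{7}$$

*Proof* 1. Let $c,c'\in C$ and let $e$ be the vector in (2). The point $(1-\lambda)c+\lambda c'+e$ lies in $C$, and its distance from $h((1-\lambda)z+\lambda x)$ is at most $(1-\lambda)\|h(z)-c\|+\lambda\|h(x)-c'\|$. Taking infima over $c$ and $c'$ shows that $f$ is convex. Hence so is $\Sigma=\{x\mid f(x)\le0\}$.

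2. Divide (2) by $\lambda$ and let $\lambda\searrow0$.

3. Adding the vector in (6) to any $c\in C$ gives a point of $C$. Therefore

$$\langle y^*,h'(z)(x-z)\rangle\le\langle y^*,h(x)-c\rangle\le\|y^*\|\,\|h(x)-c\|.$$

Now take the infimum over $c$. □

Next we combine the two conditions of Burke and Deng into one inclusion, as in [5, Lemma 4]. Condition (9) below is the Abadie constraint qualification.

**Lemma 4** *Let $h$ be Gateaux differentiable at $z\in\Sigma$ and let $\alpha>0$. The inclusion*

$$\alpha\mathbb B^\circ\cap N_\Sigma(z)\subset h'(z)^*\big(\mathbb B^\circ\cap N_C(h(z))\big) \tag{8}$$

*is equivalent to the pair of conditions*

$$N_\Sigma(z)=h'(z)^*N_C(h(z)), \tag{9}$$

$$\alpha\mathbb B^\circ\cap h'(z)^*N_C(h(z))\subset h'(z)^*\big(\mathbb B^\circ\cap N_C(h(z))\big). \tag{10}$$

*Proof* Taking $x\in\Sigma$ in (7) gives the inclusion $\supset$ in (9), and (8) gives the reverse inclusion by scaling. Once (9) holds, (8) and (10) are the same statement. □

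The following pointwise result contains both directions of the characterization.

**Proposition 1** *Let $h$ be Gateaux differentiable at every point of $\Sigma$ and let $\alpha>0$.*

(A) *If (3) holds for all $x$ near a point $z\in\Sigma$, then (8) holds at $z$.*

(B) *Suppose that $\Sigma$ is complete, and let $x\in X$ and $z_0\in\Sigma$. If (8) holds at every $z\in\Sigma$ with $\|x-z\|\le\|x-z_0\|$, then (3) holds at $x$.*

*Proof* (A) Let $x^*\in\alpha\mathbb B^\circ\cap N_\Sigma(z)$. For every $w\in\Sigma$ we have $\langle x^*,x-z\rangle\le\langle x^*,x-w\rangle\le\alpha\|x-w\|$. By (3), it follows that $\langle x^*,x-z\rangle\le f(x)$ for $x$ near $z$.

Let $d\in X$ and $v\in K_C(h(z))$. For small $t>0$ the point $h(z)+tv$ lies in $C$, so

$$t\langle x^*,d\rangle\le f(z+td)\le\|h(z+td)-h(z)-tv\|.$$

Dividing by $t$ and letting $t\searrow0$ gives $\langle x^*,d\rangle\le\|h'(z)d-v\|$. Part 1 of Lemma 2, with $K=K_C(h(z))$, now yields $y^*\in\mathbb B^\circ\cap N_C(h(z))$ such that $x^*=h'(z)^*y^*$.

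(B) Let $z\in\Sigma$ satisfy $\|x-z\|\le\|x-z_0\|$. By Part 2 of Lemma 2, there is an $x^*\in\mathbb B^\circ\cap N_\Sigma(z)$ with $\langle x^*,x-z\rangle=\operatorname{dist}(x-z\mid K_\Sigma(z))$. By (8), $\alpha x^*=h'(z)^*y^*$ for some $y^*\in\mathbb B^\circ\cap N_C(h(z))$. Hence (7) gives

$$\alpha\operatorname{dist}(x-z\mid K_\Sigma(z))\le f(x).$$

Lemma 1 therefore applies to $S=\Sigma$ with every $r>f(x)/\alpha$, and (3) follows. □

We can now prove the theorem of Burke and Deng.

**Theorem 1** *Let $h$ and $C$ be as in (1) and (2), and let $h$ be Gateaux differentiable at every point of $\Sigma$. Suppose that $\Sigma$ is complete. This is automatic if $X$ is finite dimensional, or if $X$ is a Banach space and either $h$ is Gateaux differentiable on $X$ or $f$ is lower semi-continuous.*

1. *The inclusion (1) has a global error bound with modulus $\alpha$ if and only if (9) and (10) hold at every $z\in\Sigma$.*
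2. *It has a local error bound at $\bar x\in\Sigma$ with modulus $\alpha$ if and only if there is an $\epsilon>0$ such that (9) and (10) hold at every $z\in\Sigma$ with $\|z-\bar x\|<\epsilon$.*
3. *When $X$ is finite dimensional, it has a local error bound at every point of $\Sigma$ if and only if for each $r>0$ there is an $\alpha>0$ such that (9) and (10) hold at every $z\in\Sigma\cap r\mathbb B$.*

*Remark 1* Parts 1 and 3 correspond to Parts 1 and 4 of [5, Theorem 2]. Part 2 contains both its Part 2 (Hilbert spaces) and its Part 3 (finite dimensions).

*Remark 2* For Banach $X$, completeness of $\Sigma$ adds nothing to the setting of [5]. There $h$ is taken to be Gateaux differentiable when (1) is introduced, and the results on weak sharp minima that are applied to $f$ assume lower semi-continuity.

*Proof* We first check that $\Sigma$ is closed, and hence complete, in the cases listed. This is clear if $f$ is lower semi-continuous. That case includes finite dimensional $X$, where the finite convex function $f$ is continuous. If $h$ is Gateaux differentiable on $X$ and $x_n\in\Sigma$ converge to $z$, then (6) gives $h(z)+h'(z)(x_n-z)\in C$, and so $h(z)\in C$.

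By Lemma 4, we may use (8) in place of (9) and (10).

1. Apply Proposition 1, with any $z_0\in\Sigma$ in (B).

2. Necessity follows from Proposition 1(A). For sufficiency, let $\|x-\bar x\|<\epsilon/2$ and apply Proposition 1(B) with $z_0=\bar x$. The points $z$ that occur there satisfy $\|z-\bar x\|\le2\|x-\bar x\|<\epsilon$.

3. Sufficiency follows from Part 2 on taking $r>\|\bar x\|$. Conversely, by Part 2, each point of the compact set $\Sigma\cap r\mathbb B$ has a neighborhood in $\Sigma$ on which (8) holds for some $\alpha>0$. Choose a finite subcover and take the smallest of the corresponding $\alpha$. □

### 3.1 The role of completeness

The results of this subsection are not needed for Theorem 1. They show that its completeness hypothesis cannot be removed. We first consider the space $X$.

**Proposition 2** *Let $X$ be an incomplete normed space. There are a normed space $Y$, a non-empty closed convex set $C\subset Y$, and a bounded linear $h\colon X\to Y$ with $\Sigma\neq\emptyset$ such that (9) and (10) hold with $\alpha=1$ at every point of $\Sigma$, while (1) has no global error bound with modulus $1$.*

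*Proof* We use a cone whose vertex is missing from $X$. Let $\hat X$ be the completion of $X$. Choose $v\in\hat X\setminus X$, a unit vector $u\in X$, and $\phi\in\hat X^*$ with $\|\phi\|=\phi(u)=1$. The closed convex cone

$$K=\{w\in\hat X\mid 2\|w-\phi(w)u\|\le\phi(w)\}$$

has $u$ in its interior. Hence $C=X\cap(v+K)$ is dense in $v+K$. Let $Y$ be the space $X$ with the norm

$$\|y\|_Y=\inf_{t\in\mathbb R}\big(\|y-tu\|+|t|/2\big),$$

which satisfies $\|y\|/2\le\|y\|_Y\le\|y\|$. Let $h$ be the identity, so that $\Sigma=C$.

Take $z\in\Sigma$ and $x^*\in N_\Sigma(z)$ with $\|x^*\|\le1$. By density, the continuous extension of $x^*$ is normal to $v+K$ at $z$. The vector $w=z-v$ lies in $K\setminus\{0\}$, so $\phi(w)>0$. Since $z\pm w\in v+K$, we have $\langle x^*,w\rangle=0$, and therefore

$$\phi(w)\,|\langle x^*,u\rangle|=|\langle x^*,w-\phi(w)u\rangle|\le\phi(w)/2.$$

Thus $\langle x^*,y\rangle\le\|y-tu\|+|t|/2$ for all $y$ and $t$, so $x^*$ lies in the unit ball of $Y^*$. This proves (8), and hence (9) and (10), with $\alpha=1$.

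On the other hand, $\phi\ge\phi(v)$ on $\Sigma$. For $x=z-tu$ with $t>0$ we obtain $\operatorname{dist}(x\mid\Sigma)\ge t-\phi(w)$, whereas $f(x)\le\|tu\|_Y\le t/2$. So (3) fails for $\alpha=1$ when $t$ is large. □

Even on a Hilbert space, $\Sigma$ may fail to be closed if $h$ is assumed differentiable only at the points of $\Sigma$. Parts 1 and 2 of Theorem 1 can then fail for every modulus. The example below uses a convex set without support points, a phenomenon studied by Klee [12], Borwein and Tingley [3], and Fonf [8].

*Example 1* Let $X=\ell_2$, with unit vectors $e_n$, and let $D$ be the subspace of finitely supported sequences. Let $P$ be a linear (discontinuous) projection of $X$ onto $D$. Define

$$q(x)=\sum_{n\ge1}(4^nx_n-2^{-n})^2,\qquad S=\{x\in D\mid q(x)\le1\},$$

$$h(x)=\operatorname{dist}(x\mid S)^2+\|x-Px\|^2,\qquad C=\mathbb R_-.$$

The function $q$ is convex and lower semi-continuous, and $q(0)=1/3$. So $S$ is non-empty, convex, and closed in $D$. Consequently $h$ is convex and $\Sigma=S$. At each $z\in\Sigma$ we have $h(z+td)=O(t^2)$, so $h'(z)=0$.

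Let $z\in\Sigma$, $x^*\in N_\Sigma(z)$, and $y\in D$. For large $n$ we have $q(z+8^{-n}e_n)\le1-4^{-n}$ and $t_n=4^{-n}/q(y)\le1$. By convexity,

$$(1-t_n)(z+8^{-n}e_n)+t_ny\in\Sigma.$$

Hence $\langle x^*,y-z\rangle\le 8^{-n}\|x^*\|/t_n\to0$. Since $y\in D$ is arbitrary, $x^*=0$. Thus (8) holds throughout $\Sigma$ for every $\alpha$.

Yet there is no local error bound at any $z\in\Sigma$. Points of $\Sigma$ have $n$th coordinate at most $2\cdot4^{-n}$. So the points $x^n=z+4^{1-n}e_n$, which converge to $z$, are at positive distance from $\Sigma$ for large $n$, and they satisfy $f(x^n)=\operatorname{dist}(x^n\mid\Sigma)^2$.
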